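# A (4/3 + ε)-APPROXIMATE PARETO SET FOR MULTILAYER CORRELATION CLUSTERING WITH PROBABILITY WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multilayer correlation clustering, a single partition must fit many layers of pairwise evidence. For probability weights and any number of layers, we compute in randomized polynomial time a list of partitions that matches every partition within a factor $4/3+\varepsilon$ in all layers at once. Choosing from the list gives a $(4/3+\varepsilon)$-approximation for every monotone norm of the layer costs. The previous factor was $2.030+\varepsilon$ for a fixed $\ell_p$ norm, and the best factor known for one layer is $4/3-10^{-63}$. We treat large clusters by sampling and spectral enumeration, and small clusters by steering a local cluster-LP rounding with one potential. We also show that universal factor-two rounding is impossible and that the worst-layer gap of the cluster relaxation exceeds two.

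## 1 INTRODUCTION

Correlation clustering partitions a set of objects so as to contradict as few pairwise judgments as possible (Bansal et al., 2004). When the judgments come from several sources, each source gives the partition its own cost. Miyauchi et al. (2026) call the sources *layers* and minimize an $\ell_p$ norm of the cost vector. We consider their probability-weighted model, in which the two possible costs of a pair add up to one.

Miyauchi et al. obtain factor 4 in this model. Anonymous (2026) lowers it to $2.030+\varepsilon$ by *universal rounding*: any cluster-LP solution can be turned into a partition that loses at most 2.030 in every conceivable layer. That paper places the worst-layer integrality gap in $[2,2.030]$ and asks whether universal rounding with factor two exists.

**The obstacle: decisions that cannot be averaged.** If two layers disagree on the only pair of an instance, the relaxation pays $1/2$ in each, while every partition pays one in some layer. A single large cluster can have the same effect. To pass below two, an algorithm must settle such decisions outside the relaxation. It must then round the remainder well in all layers together, although the best single-layer roundings depend on the signs of their input.

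**Our results.** We compute a polynomial list that approximates every partition within $4/3+\varepsilon$ in each layer (Theorem 1). The number of layers is part of the input, and the objective may be chosen after the list is built (Corollary 2). We also answer the question about factor two negatively (Theorem 3).

**Technical approach.** Let $L$ be the number of layers, and suppose the target partition differs from a known one on $R$ pairs. We split the instance at a cluster size of order $\sqrt{R/\log L}$. Above this size, the costs are quadratic forms with $O(\log L)$ significant eigenvalues, so enumeration is affordable. Below it, no single cluster matters much, and we can round step by step against a changing mixture of the layers.

### 1.1 Related work

**Single-layer and multilayer approximation.** Cao et al. (2025) introduced the cluster LP, rounded it within 1.485, and proved a gap of at least $4/3$. García-Soriano & Schohn (2026) reached 1.3865. Azizeddin & Kipouridis (2027) reached $4/3$, and $4/3-10^{-63}$ with an additional SDP. The case $p=1$ reduces to one layer, so our improvement concerns the other objectives.

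Table 1: Guarantees for complete instances.

| Objective or input | Factor | Source |
|---|---|---|
| One signed layer | $4/3-10^{-63}$ | Azizeddin & Kipouridis (2027) |
| Multilayer, fixed $p$ | $4$ | Miyauchi et al. (2026) |
| Multilayer, fixed $p$ | $2.030+\varepsilon$ | Anonymous (2026) |
| Multilayer, any monotone norm | $4/3+\varepsilon$ | Corollary 2 |

**Simultaneous guarantees.** The general approximate Pareto sets of Papadimitriou & Yannakakis (2000) have size exponential in the number of objectives. Bhangale et al. (2015) approximate several constraint satisfaction instances together by enumerating influential variables and rounding the rest. Our division by cluster size follows the same principle.

**Rounding and optimization ingredients.** We import the budgets and pivot step of Azizeddin & Kipouridis (2027) and the fractional solver of Abbasi et al. (2026). The former rest on a computer-assisted proof; we add no computation. We also adapt:

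- the blow-up for probability weights (Chawla et al., 2015);
- exponential potentials (Young, 1995; Arora et al., 2012);
- the choice of a few representative inputs for closest string (Li et al., 2002);
- atoms and admissible pairs (Cohen-Addad et al., 2023);
- exhaustive sampling (Arora et al., 1999) and subspace enumeration (Kolla, 2011).

## 2 PRELIMINARIES AND MAIN RESULTS

### 2.1 Model and notation

**Layers.** Let $|V|=n$ and $\mathcal E=\binom V2$. Layer $\ell\in[L]$ is a rational vector $w_\ell\in[0,1]^{\mathcal E}$. Separating a pair $e$ costs $w_{\ell,e}$, and joining it costs $1-w_{\ell,e}$. A layer is *signed* if its entries are 0 or 1. The *degree* of $u$ in layer $\ell$ is $\sum_v w_{\ell,uv}$.

For a partition $C$, let $J(C)$ be its set of joined pairs and $\mathbf 1_C$ the indicator of that set. Put
$$D_\ell(C)=\|w_\ell-\mathbf 1_C\|_1,\qquad \operatorname{dist}(C,C')=|J(C)\triangle J(C')|.$$
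The triangle inequality gives
$$|D_\ell(C)-D_\ell(C')|\le \operatorname{dist}(C,C')\le D_\ell(C)+D_\ell(C').\tag{1}$$

**Covers.** A *cover* assigns weights $z_S\ge0$ to nonempty sets, with $\sum_{S\ni u}z_S=1$ for every $u$. It is *explicit* if its support and rational weights are listed. Its distances and costs are
$$x_{uv}=1-\sum_{S\supseteq\{u,v\}}z_S,\qquad d_{\ell,e}=w_{\ell,e}x_e+(1-w_{\ell,e})(1-x_e),\qquad D_\ell(x)=\sum_e d_{\ell,e}.$$
Intersecting all sets with $U\subseteq V$ gives a cover of $U$ with the same distances.

**Conventions.** Constants in $O(\cdot)$ are absolute unless subscripted. Running times are for fixed accuracy. Exponentials, roots, eigenvectors, projections and sampling probabilities are computed to a small inverse-polynomial error, which the estimates below absorb. Covers remain exactly feasible.

### 2.2 Main results

**Theorem 1 (Approximate Pareto set).** *Fix $\varepsilon>0$. A randomized algorithm, polynomial in the input length and $\log(1/\delta)$, outputs a list of partitions that has the following property with probability at least $1-\delta$. For every partition $C^*$, some listed $C$ satisfies*
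$$D_\ell(C)\le(4/3+\varepsilon)\,D_\ell(C^*)\qquad\text{for all }\ell\in[L].$$

**Corollary 2 (Multilayer approximation).** *Every efficiently evaluable monotone norm of the layer costs admits a randomized polynomial-time $(4/3+\varepsilon)$-approximation. This includes all $\ell_p$ norms with $p\in[1,\infty]$.*

*Proof.* Return the best member of the list, and apply Theorem 1 to an optimal $C^*$. □

**Theorem 3 (Factor two is unattainable).** *There is an explicit cover on 122 vertices for which every partition costs more than $2.00003$ times the fractional cost in some signed layer. Moreover, the integrality gap of minimizing $\max_\ell D_\ell(x)$ over covers is strictly greater than two.*

Theorem 1 is proved in Sections 3–5, and Theorem 3 in Section 6.

## 3 ROUNDING LAYERS OF BOUNDED DEGREE

**Proposition 4.** *Fix $0<\eta\le1/10$, and suppose all degrees in all layers are at most $\Delta$, where $\Delta\ge1$. Given an explicit cover, a randomized polynomial-time algorithm returns, with probability at least $1/2$, a partition with*
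$$D_\ell(C)\le(4/3+O(\eta))D_\ell(x)+O(\Delta^2\ln(2L)/\eta)\qquad\text{for all }\ell.$$

### 3.1 The single-layer ingredient

Let $z$ cover a set $U$ of unclustered vertices, and let $w$ be a layer on $U$. For the functions $b^\pm$ of Lemma 5, give pair $e$ the *budget* $b_e(x_e)$, where $b_e=w_eb^++(1-w_e)b^-$.

Removing a cluster $K\subseteq U$ decides every pair of $U$ that meets $K$. The *excess* $G_w(K)$ is the cost of these pairs minus their budgets. The *score* of a set $S$ for a vertex $u$ is
$$\Lambda_u(S)=\sum_{v\in S\setminus\{u\}}b'_{uv}(x_{uv}).$$
Call $z$ *$\beta$-stationary* for $w$ if
$$\Lambda_u(S')\le\Lambda_u(S)+\beta\tag{2}$$
whenever $S\ni u$ is a support set and $S'\not\ni u$ is a support set or is empty.

**Lemma 5 (Azizeddin & Kipouridis, 2027).** *There are continuously differentiable, piecewise polynomial functions $b^\pm:[0,1]\to[0,2]$ with rational coefficients such that the following hold.*

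*(a) $b^+(0)=b^-(1)=0$, $\ 3/4<(b^+)'<3$ and $-3<(b^-)'<0$. Both derivatives are 6-Lipschitz.*

*(b) For $t_0=\frac23\ln\frac{16}7$, $x\in[0,1]$ and $Q=e^{-t_0(1+x)}$,*
$$(1-Q)\frac{2x}{1+x}+Qb^+(x)\le\frac43x,\qquad (1-Q)\frac{1-x}{1+x}+Qb^-(x)\le\frac43(1-x).$$

*(c) Given a signed layer $w$ and an explicit 0-stationary cover of $U\neq\varnothing$, a randomized pivot step returns a nonempty $K$ with $\mathbb E\,G_w(K)\le0$, in expected polynomial time.*

Part (a) is their equation (3.2) and Lemma 3.2. Part (b) is their Claims 4.3–4.4. Part (c) is the zero-gain case of their pivot analysis (Sections 2.1 and 4). That analysis bounds the expected excess of a pivot by the total gain of the preceding *node moves*. A move gains only by carrying a vertex to a set of higher score, so a 0-stationary cover triggers none.

### 3.2 One step for probability weights

Mixtures of layers are not signed, and we will reach only approximate stationarity. One blow-up removes both difficulties, because the copies of a vertex hold each other in place.

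**Lemma 6.** *Let an explicit cover of $U\ne\varnothing$ be $1/2$-stationary for a rational layer $w$. A nonempty $K$ with $G_w(K)\le1/n$ can be found in expected polynomial time.*

*Proof.* Put $\xi=1/(100n^3)$. Replace each vertex, in $U$ and in every support set, by $N$ copies. Give weight one to pairs of copies of the same vertex. Give each pair of a copy of $u$ and a copy of $v$ an independent 0/1 weight of mean $w_{uv}$. Let $\Xi_{uv}$ be the centered $N\times N$ matrix of these weights.

For a polynomial $N\ge1/\xi$, with probability at least $1/2$, all row sums, column sums and operator norms of these matrices are at most $\xi N$ in absolute value. This follows from Hoeffding's inequality and $\mathbb E\operatorname{tr}(\Xi\Xi^\top)^2\le2N^3$. Resample until it holds.

For a copy of $u$, the score of the enlarged set $S$ is within $6n\xi N$ of
$$N\Lambda_u(S)+\mathbf 1[u\in S]\,(N-1)(b^+)'(0).$$
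Since $\frac34(N-1)>N/2+12n\xi N$, the enlarged cover is 0-stationary. Excesses in the blow-up are at least $-(nN)^2$. By Lemma 5(c) and Markov's inequality, polynomially many trials in expectation yield a nonempty $\hat K$ of excess at most one.

Let $t_u$ be the fraction of the copies of $u$ in $\hat K$. Let $K$ contain each $u$ independently with probability $t_u$. Pairs of copies of one vertex have budget zero, so they contribute nonnegatively to the excess of $\hat K$.

The contribution of any other pair is affine in its weight, with slope at most 3 in absolute value. Replacing these weights by their means turns the total into $N^2\,\mathbb E\,G_w(K)$. By the bounds on $\Xi_{uv}$, this changes the total by at most $8n\xi N|\hat K|$. Hence
$$N^2\,\mathbb E\,G_w(K)\le 9n\xi N|\hat K|\le 9n^2\xi N^2\Pr[K\ne\varnothing],$$
where we used $\Pr[K\neq\varnothing]\ge\max_ut_u$.

Thus $\mathbb E[G_w(K)\mid K\ne\varnothing]\le1/n$. Condition on the best choice of the first vertex of $K$ in a fixed order. Then fix the other vertices by conditional expectations. □

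### 3.3 One potential for all layers

*Proof of Proposition 4.* First split each support set with more than $2\Delta+1$ vertices into singletons. Such a set has $\sum_{e\subseteq S}(2w_{\ell,e}-1)<0$, so no layer cost increases.

Suppose a cluster and all support sets have size $O(\Delta)$. In each layer, both the cost of removing the cluster and the sum of $3d_{\ell,e}$ over the decided pairs are then $O(\Delta^2)$. Let $\tau=O(\Delta^2)$, with $\tau\ge1$, be such a bound for both phases below. By Lemma 5(a), the budget of $e$ in layer $\ell$ is at most $3d_{\ell,e}$.

**First phase.** Following Azizeddin and Kipouridis, let each set $S$ arrive at Poisson rate $z_S$ during $[0,t_0]$. On arrival, its unclustered vertices form a cluster.

Fix a layer. Let $M_t$ be the conditional expectation at time $t$ of the cost paid in this phase plus the budget left after it. Lemma 5(b) gives $M_0\le\frac43D_\ell(x)$.

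An undecided pair contributes to $M_t$ a convex combination of its budget and
$$\frac{2w_{\ell,e}x_e+(1-w_{\ell,e})(1-x_e)}{1+x_e}.$$
This contribution is at most $3d_{\ell,e}$, so the jumps of the martingale $M$ have size at most $\tau$. The pair incurs cost at rate at most $2d_{\ell,e}$ and is decided at rate at most two. Since $t_0<1$, the predictable quadratic variation is at most $v=8\tau D_\ell(x)$.

Freedman's inequality in continuous time (van de Geer, 1995) gives $\Pr[M_{t_0}-M_0\ge r]\le\exp(-r^2/(2v+2\tau r))$. Hence, with probability at least $3/4$, every layer satisfies
$$M_{t_0}\le(4/3+\eta)D_\ell(x)+20\tau\ln(4L)/\eta.\tag{3}$$

**Second phase.** Restrict the cover to the remaining set $U$, and let $k$ be $100n^2$ times its support size. Round the weights down to multiples of $1/k$ and restore coverage with singletons. Each layer's total budget changes by less than one.

Define
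$$Y_\ell=(1-\eta)(\text{cost paid in layer }\ell)+(1+\eta)(\text{remaining budget in layer }\ell),$$
and let $Y^0_\ell$ be its present value. With $\theta=\eta/\tau$, set
$$\Psi=\sum_\ell e^{\theta(Y_\ell-Y_\ell^0)},\qquad \lambda_\ell=e^{\theta(Y_\ell-Y_\ell^0)}/\Psi,\qquad w=\sum_\ell\lambda_\ell w_\ell.$$
Costs, budgets and scores are affine in the layer, so they commute with this average. While $U\ne\varnothing$, recompute $w$ and take one of two steps.

*Move.* Suppose $u,S,S'$ violate (2) for $w$ with $\beta=1/2$. Transfer weight $1/k$ from $S$ to $S\setminus\{u\}$, and from $S'$ to $S'\cup\{u\}$. The empty set has unlimited weight. By Lemma 5(a), the budget changes $g_\ell$ satisfy
$$|g_\ell|\le\frac{3n}k,\qquad \sum_\ell\lambda_\ell g_\ell\le-\frac1{2k}+\frac{3n}{k^2}.$$
Since $e^a\le1+a+a^2$ for $|a|\le1$, the move multiplies $\Psi$ by at most $1-\theta/(4k)$.

*Removal.* Otherwise the cover is $1/2$-stationary. By continuity, $(b^-)'\le-c_0$ for an absolute constant $c_0>0$. For a support set $S\ni u$, taking $S'=\varnothing$ in (2) gives
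$$-\tfrac12\le\Lambda_u(S)\le3\Delta-c_0(|S|-1-\Delta).$$
So all support sets have size $O(\Delta)$.

Obtain $K$ from Lemma 6. We have
$$G_w(K)=\sum_{u\in K}G_w(\{u\})+\sum_{e\subseteq K}\big(1-3w_e+b_e(x_e)\big).$$
If $|K|>3\Delta+1$, the last sum is nonnegative, and we replace $K$ by a singleton of excess at most $1/n$. Now remove $K$.

Let $c_\ell,r_\ell\in[0,\tau]$ be the cost paid and the budget released in layer $\ell$. Then $Y_\ell$ changes by $c_\ell-r_\ell-\eta(c_\ell+r_\ell)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, the $\ell$-th term of $\Psi$ is multiplied by at most $1+\theta(c_\ell-r_\ell)$. Thus $\Psi$ is multiplied by at most $1+\theta/n$.

**Termination and cost.** There are at most $n$ removals, so $\Psi\le Le^\theta$ throughout. Also $Y_\ell\ge0$ gives $\Psi\ge Le^{-O(\theta n^2)}$, so there are $O(kn^2)$ moves. The support never exceeds $nk$ sets. At termination,
$$(1-\eta)D_\ell(C)=Y_\ell\le Y_\ell^0+1+(\tau/\eta)\ln L.$$
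Together with (3), this proves the bound. Stopping after a suitable polynomial time adds at most $1/4$ to the failure probability. □

## 4 SEPARATING LARGE AND SMALL CLUSTERS

Until Section 5.3, assume we know a partition $P$ and an integer $R\ge1$ such that the unknown target $C^*$ satisfies
$$\operatorname{dist}(P,C^*)=R,\qquad D_\ell(P)\le10R\quad\text{for all }\ell.\tag{4}$$
Let $\varepsilon$ be rational and sufficiently small, and put
$$\eta=\varepsilon^2,\qquad R_1=5000R/\varepsilon,\qquad R_2=1280R_1/\eta,\qquad\kappa=\lceil24/\eta\rceil.$$
Note that $\eta R_1=O(\varepsilon R)$.

### 4.1 A well-connected target

**Lemma 7.** *In polynomial time one can list pairs $(P',F)$, where $P'$ is a partition into "atoms" and $F\subseteq\mathcal E$, such that one pair admits a partition $C'$ with these properties.*

*(i) The numbers $|F|$, $\operatorname{dist}(C',P')$ and $D_\ell(P')$ are all at most $R_1$.*

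*(ii) $D_\ell(C')\le D_\ell(C^*)+2\varepsilon R$ for all $\ell$.*

*(iii) Each cluster $K$ of $C'$ is a union of atoms. Each split $(Z,K\setminus Z)$ is crossed by at least $|Z||K\setminus Z|/6$ pairs of $F\cup J(P')$.*

*Proof.* Let $E_\ell$ consist of the pairs on which $w_\ell$ and $\mathbf 1_P$ differ by more than $1/4$. Then $|E_\ell|\le40R$.

Start with $E_0=\varnothing$. While some $E_\ell\setminus E_0$ contains more than $\varepsilon R$ pairs of $J(C^*)\triangle J(P)$, add $E_\ell$ to $E_0$. This happens at most $1/\varepsilon$ times, so $|E_0|\le40R/\varepsilon$. The algorithm tries all unions of at most $1/\varepsilon$ of the sets $E_\ell$.

**The new target.** Put $\varphi(C)=|(J(C)\triangle J(P))\setminus E_0|$. Let $C'$ minimize $\operatorname{dist}(C,C^*)+\frac32\varphi(C)$. Comparison with $C^*$ gives $\operatorname{dist}(C',C^*)\le\frac32R$.

Among the pairs changed from $C^*$ to $C'$, let $t$ count those outside $E_0$ that come to agree with $P$, and let $t'$ count the rest. The same comparison gives $t+t'\le\frac32t$, so $t'\le t/2$. All but $\varepsilon R$ of the $t$ pairs lie outside $E_\ell$, and each of those saves at least $1/2$ in layer $\ell$. Any other changed pair costs at most one. This proves (ii).

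Now consider any modification of $C'$ that changes $N$ pairs. Suppose $N_0$ of them lie in $E_0$, and $N_1$ lie outside $E_0$ and cease to agree with $P$. Then $\varphi$ drops by $N-N_0-2N_1$. By minimality this is at most $2N/3$, so
$$N\le3N_0+6N_1.\tag{5}$$
Applied to a split of a cluster, (5) shows that at least a sixth of the crossing pairs lie in $E_0\cup J(P)$.

**The atoms.** Call $X\in P$ *quiet* if $\sum_{v\in X}\deg_{E_0}(v)\le|X|^2/100$. Its *core* consists of its vertices with $\deg_{E_0}(v)\le|X|/10$.

Making a quiet $X$ a cluster of its own has $N_1=0$. By (5), it changes at most $0.03|X|^2$ pairs. Averaging over the vertices of $X$ gives a cluster $K$ of $C'$ with $|K\triangle X|\le0.06|X|$. Moving a core vertex from outside $K$ into $K$ would have $N\ge0.94|X|$, $N_0\le0.1|X|$ and $N_1\le0.06|X|$. This contradicts (5), so $K$ contains the core.

Let $P'$ consist of the nonempty cores and the remaining vertices as singletons. Let $F=(E_0\cup J(P))\setminus J(P')$. Then (iii) holds. Each $X\in P$, quiet or not, loses at most $50\sum_{v\in X}\deg_{E_0}(v)$ joined pairs. So $\operatorname{dist}(P,P')\le100|E_0|$, and (i) follows. □

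### 4.2 Locating the large clusters

Fix the pair given by Lemma 7, and let
$$s_0=\left\lfloor\eta^2\kappa^{-\kappa}\sqrt{R_1/\ln(2L)}\right\rfloor.$$
If $s_0=0$, then $|F|=O_\varepsilon(\log2L)$. For every $H\subseteq F$, we list the partition into components of $H\cup J(P')$. By (iii), this list contains $C'$, and nothing more is needed.

Assume now that $s_0\ge1$. We try every $s=s_0\kappa^j$ with $0\le j<\kappa$. Each satisfies
$$s^2\ln(2L)\le\eta^4R_1,\qquad R_1/s^2=O_\varepsilon(\log 2L).\tag{6}$$

A *frame* on a set $V_1$ consists of disjoint, possibly empty *bases* $X_i$ and *candidate sets* $N_i$. The candidate sets avoid all bases but may overlap one another. Together these sets cover $V_1$. Indices with $N_i\neq\varnothing$ carry numbers $h_i$ such that
$$h_i\ge\max\{s,|X_i|+|N_i|\},\qquad\sum_ih_i|N_i|\le R_2.\tag{7}$$
A *completion* chooses disjoint sets $Y_i\subseteq N_i$, forms the clusters $X_i\cup Y_i$, and leaves the other candidates as singletons.

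**Lemma 8.** *A randomized polynomial-time algorithm lists choices of $s$, a split $V=V_0\sqcup V_1$, and a frame on $V_1$. With probability at least $1/2$, one choice admits a partition $C''$ such that:*

- *$\operatorname{dist}(C',C'')=O(\eta R_1)$;*
- *$C''$ is the union of a completion and a partition of $V_0$;*
- *on $V_0$, all parts of $C''$ and of $P'$ have size at most $s$.*

*Proof.* For $K\in C'$, let $I(K)$ count the pairs of $K$ lying in different atoms. Then $\sum_KI(K)\le R_1$. For one of our values of $s$, the clusters with size in $(s,\kappa s]$ contribute at most $R_1/\kappa$. Split those clusters into atoms.

Call a cluster *big* if it has more than $\kappa s$ vertices. Call an atom *large* if it has more than $s$ vertices. The other atoms and their vertices are *small*.

**The algorithm.** Sample each vertex an independent Poisson number of times, with mean $\pi=\kappa/s$. Samples are counted with multiplicity. Let $F_T$ consist of the pairs of $F$ with both ends sampled. By Markov's inequality, with probability at least $0.8$,
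$$|F_T|\le10\pi^2R_1,\qquad\sum_{\text{samples }u}\deg_F(u)\le20\pi R_1.\tag{8}$$
Abandon this value of $s$ if (8) fails. Otherwise, by (6), we can enumerate all $H\subseteq F_T$.

Merge atoms along $H$ into *groups*. For a group $\Gamma$ containing $m_\Gamma$ samples, define:

- $\sigma_\Gamma=m_\Gamma/\pi$ and $h_\Gamma=4\sigma_\Gamma/\eta$;
- $X_\Gamma$, the union of the large atoms of $\Gamma$;
- $N_\Gamma$, the set of small vertices of $V$ that are $F$-adjacent to at least $m_\Gamma/16$ of those samples.

Double counting and (8) give
$$\sum_\Gamma\sigma_\Gamma|N_\Gamma|\le320R_1.\tag{9}$$
Reset $N_\Gamma$ to $\varnothing$ unless $\sigma_\Gamma\ge\kappa s/2$ and $|X_\Gamma|+|N_\Gamma|\le h_\Gamma$. The result satisfies (7) and has at most $640R_1/(\kappa s)$ candidates. Let $V_1$ be the union of the bases and candidate sets.

**Big clusters are usually found.** Let $H$ consist of the pairs of $F_T$ inside big clusters. Call a big $K$ *good* if it has at least $\pi|K|/2$ samples and they induce a connected subgraph of $F\cup J(P')$. These samples then lie in one group $\Gamma_K\subseteq K$.

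Condition on $K$ having $m\ge2$ samples, which are independent and uniform in $K$. Start with $Z$ equal to the closed neighborhood of the first sample within $K$. Whenever a later sample lands in $Z$, add its neighborhood within $K$. By Lemma 7(iii), $|Z|\ge|K|/6$, and each sample adds at least $|K\setminus Z|/36$ vertices in expectation. So the last sample misses $Z$ with probability at most $(35/36)^{m-2}$.

By symmetry, the samples are disconnected with probability at most $m(35/36)^{m-2}$. Since $\pi|K|\ge\kappa^2$, this and Chebyshev's inequality show that $K$ is good with probability $1-O(\eta)$.

A small $v\in K$ has at least $|K|/6-s\ge|K|/8$ $F$-neighbors in $K$. By Chebyshev's inequality, it is adjacent to a sixteenth of the samples of $K$ with probability $1-O(\eta)$. A large atom receives no sample with probability at most $e^{-\kappa}$.

**The partition $C''$.** We make three changes.

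1. Split a big $K$ into its bases and small atoms if it is not good or if $N_{\Gamma_K}$ was reset. This changes at most $I(K)$ pairs. The first case contributes $O(\eta R_1)$ in expectation. In the second case, write $\Gamma=\Gamma_K$. Since $|K|\le2\sigma_\Gamma$, we had $|N_\Gamma|>2\sigma_\Gamma/\eta$ before the reset. Thus $I(K)\le2\sigma_\Gamma^2\le\eta\sigma_\Gamma|N_\Gamma|$, and (9) bounds the total by $320\eta R_1$.

2. From every other big $K$, detach each unsampled large atom. Also make each small vertex outside $N_{\Gamma_K}$ a singleton. We have $\sum_Z|Z||K\setminus Z|=2I(K)$, summed over the atoms $Z$ of $K$. The number of small vertices of $K$, times $|K|$, is at most $4I(K)$. So the expected total change is $O(\eta R_1)$.

3. Make every candidate outside the surviving big clusters a singleton. Each lies in a cluster of size at most $s$, so at most $640R_1/\kappa$ pairs change.

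The resulting partition has the stated form. Markov's inequality keeps the changes that were bounded in expectation at $O(\eta R_1)$ with probability $0.9$. Together with (8), the construction succeeds with probability at least $0.7$. □

## 5 CONSTRUCTING THE LIST

### 5.1 Large clusters

The next lemma combines subspace enumeration with the usual perceptron argument.

**Lemma 9.** *Let $\mathcal K$ be a nonempty, explicitly given polytope in the Euclidean unit ball. For $\ell\in[L]$, let $f_\ell(\xi)=\langle c_\ell,\xi\rangle+\frac12\xi^\top M_\ell\xi$ with $M_\ell$ symmetric and*
$$\|c_\ell\|_2\le1,\qquad\|M_\ell\|_{\rm op}\le1,\qquad\|M_\ell\|_F^2\le d.$$
*For fixed $\gamma\in(0,1)$, in time polynomial in the input length and $2^d$, one can list points of $\mathcal K$ with the following property. Every $\xi^*\in\mathcal K$ has a listed $\xi$ with $|f_\ell(\xi)-f_\ell(\xi^*)|\le\gamma$ for all $\ell$.*

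*Proof.* At most $64d/\gamma^2$ eigenvalues of $M_\ell$ exceed $\gamma/8$ in absolute value. Take a $\gamma/8$-net of the unit ball in the span of their eigenvectors. This yields a $\gamma/4$-net $\mathcal G$ of
$$\{\pm(c_\ell+M_\ell u):\ell\in[L],\ \|u\|_2\le1\}.$$
It has $L\,2^{O_\gamma(d+1)}$ members, each of norm at most 3.

We have
$$f_\ell(\xi)-f_\ell(\xi^*)=\langle c_\ell+M_\ell(\xi+\xi^*)/2,\ \xi-\xi^*\rangle.$$
So if $\xi\in\mathcal K$ fails the conclusion, some $g\in\mathcal G$ has $\langle g,\xi-\xi^*\rangle\ge\gamma/2$. Replace $\xi$ by the projection of $\xi-\gamma g/18$ onto $\mathcal K$. This lowers $\|\xi-\xi^*\|_2^2$ by at least $\gamma^2/36$.

Starting from any point of $\mathcal K$, list all points reached by at most $144/\gamma^2$ such steps, over all choices of $g$. □

**Lemma 10.** *Given a frame, a randomized polynomial-time algorithm lists completions. For any fixed completion, with probability at least $1/2$, some listed one costs at most $O(\eta R_1)$ more in every layer.*

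*Proof.* Let $y_{vi}$ indicate that $v\in Y_i$, and put $m_\ell=1-2w_\ell$. Up to an additive constant, the cost in layer $\ell$ is
$$q_\ell(y)=\sum_i\Big(\sum_{v\in N_i}\sum_{u\in X_i}m_{\ell,uv}\,y_{vi}+\sum_{\{u,v\}\subseteq N_i}m_{\ell,uv}\,y_{ui}y_{vi}\Big).$$

Let $\gamma=\eta^2$ and $h=\gamma^2R_2/(2\ln(4L))$. By (7), only $O_\varepsilon(\log2L)$ variables belong to indices with $h_i>h$. Enumerate their 0/1 values. Relax the other variables to $y\ge0$ and $\sum_iy_{vi}\le1$.

Substitute $\xi_{vi}=y_{vi}\sqrt{h_i/R_2}$ and set $f_\ell=q_\ell/R_2$. By (7), $\|\xi\|_2\le1$ and $\|c_\ell\|_2\le1$. The matrix $M_\ell$ is block diagonal. Block $i$ has order $|N_i|$ and entries of absolute value at most $1/h_i$. Hence $\|M_\ell\|_{\rm op}\le1$ and
$$\|M_\ell\|_F^2\le\sum_i|N_i|^2/h_i^2\le R_2/s^2=O_\varepsilon(\log 2L).$$
Lemma 9 therefore lists a point $y$ at which every $q_\ell$ is within $\gamma R_2$ of its target value.

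For each listed $y$, assign each candidate $v$ independently to index $i$ with probability $y_{vi}$, and otherwise leave it alone. This preserves the expectation of $q_\ell$. The squared bounded differences sum to at most $4h\sum_ih_i|N_i|\le4hR_2$. By McDiarmid's inequality, $q_\ell$ exceeds its mean by $\gamma R_2$ with probability at most $1/(4L)$. A union bound finishes the proof, since $2\gamma R_2=O(\eta R_1)$. □

### 5.2 Small clusters

We use the solver of Abbasi et al. (2026), in the form recorded by Anonymous (2026, Lemma 6). For fixed $\eta$ and one probability-weighted layer, it returns an explicit cover of cost at most $1+\eta$ times the integer optimum. It runs in randomized polynomial time, with any prescribed success probability.

**Lemma 11.** *Restrict all layers to $V_0$. Let $P_0$ be a known partition with parts of size at most $s$ and with $D_\ell(P_0)\le R_1$ for all $\ell$. Let $Z$ be an unknown partition with parts of size at most $s$ and $\operatorname{dist}(Z,P_0)\le2R_1$. A randomized polynomial-time algorithm produces a list that, with probability at least $1/4$, contains a partition $C$ with*
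$$D_\ell(C)\le(4/3+O(\eta))D_\ell(Z)+O(\eta R_1)\qquad\text{for all }\ell.$$

*Proof.* **Guessing the costs.** Let $\zeta$ indicate $J(Z)\triangle J(P_0)$. Then
$$D_\ell(Z)=D_\ell(P_0)+\|\zeta\|_1-2\langle|w_\ell-\mathbf 1_{P_0}|,\zeta\rangle.$$
Enumerate $\|\zeta\|_1$. Apply Lemma 9, with $M_\ell=0$, to the vectors $|w_\ell-\mathbf 1_{P_0}|$ and the polytope $\{0\le\zeta\le1:\|\zeta\|_1\le2R_1\}$, both divided by $\sqrt{2R_1}$. With $\gamma=\eta$, one listed point estimates every $D_\ell(Z)$ within $4\eta R_1$. We thus obtain polynomially many vectors $r$, one of which satisfies
$$D_\ell(Z)+4\eta R_1\le r_\ell\le D_\ell(Z)+12\eta R_1\qquad\text{for all }\ell.$$

**Bounding the degrees.** Let $\Delta=2s/\eta$. At most $2\eta R_1/s$ vertices have degree above $\Delta$ in layer $\ell$. Set the weights of their pairs to zero in that layer. Let $\tilde D_\ell$ be the new cost and $k_\ell\ge0$ the total weight removed.

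For any partition, $\tilde D_\ell+k_\ell-D_\ell$ equals twice the removed weight on its joined pairs. Therefore $D_\ell\le\tilde D_\ell+k_\ell$ for every partition. Since the parts of $Z$ have size at most $s$, also $\tilde D_\ell(Z)+k_\ell\le r_\ell$.

**Finding and rounding a cover.** For any distribution $\lambda$ on the modified layers, apply the solver to their mixture. It returns a cover with
$$\sum_\ell\lambda_\ell\big[\tilde D_\ell(x)-(1+\eta)(r_\ell-k_\ell)\big]\le0.$$
The brackets are polynomially bounded. Multiplicative weights (Arora et al., 2012) therefore yields an average of polynomially many such covers for which every bracket is at most one.

Round this average by Proposition 4 and add back $k_\ell$. The additive loss is $O(s^2\ln(2L)/\eta^3)$, which is $O(\eta R_1)$ by (6). □

### 5.3 Proof of Theorem 1

Fix $C^*$. For each layer separately, compute a 4-approximate partition (Miyauchi et al., 2026) and put it on the list. Let $P$ be the one for the layer in which $C^*$ is cheapest. By (1),
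$$R:=\operatorname{dist}(P,C^*)\le5D_\ell(C^*)\qquad\text{for all }\ell.\tag{10}$$
The algorithm tries all choices of $P$ and all integers $R\le n^2$. If $R=0$, then $C^*$ is already listed. Otherwise discard the layers with $D_\ell(P)>10R$, and add $\mathbf 1_P$ as a new layer. Now (4) holds.

Apply Lemma 7. If $s_0=0$, Section 4.2 lists $C'$ itself. Otherwise apply Lemma 8. Then apply Lemma 10 on $V_1$, and Lemma 11 on $V_0$ with $P_0$ and $Z$ the restrictions of $P'$ and $C''$. This is allowed because $\operatorname{dist}(C'',P')\le R_1+O(\eta R_1)\le2R_1$. List all unions of an output on $V_1$ with an output on $V_0$.

These unions separate all pairs between $V_0$ and $V_1$, as does $C''$. So in either case, with constant probability, some listed $C$ satisfies
$$D_\ell(C)\le(4/3+O(\varepsilon))D_\ell(C^*)+O(\varepsilon R)$$
in every retained layer and in the new one. For the retained layers, (10) absorbs the additive term.

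The new layer gives $\operatorname{dist}(C,P)\le2R$, and hence $\operatorname{dist}(C,C^*)\le3R$. A discarded layer has $D_\ell(C^*)>9R$, so
$$D_\ell(C)\le D_\ell(C^*)+3R\le\tfrac43D_\ell(C^*).$$

Rescale $\varepsilon$, and merge the lists from $O(n\log n+\log(2/\delta))$ independent runs. A union bound over the at most $n^n$ targets completes the proof. □

## 6 THE RELAXATION LOSES MORE THAN TWO

*Proof of Theorem 3.* **The cover.** Take groups $0,1,2,3,4$ of sizes $100,1,10,10,1$. For $0<\theta\le1/16$, put
$$g=\frac{11\theta}{2000},\qquad r=\frac{9\theta}{2000},\qquad h=\frac{40\theta}{2000}.$$
Table 2 defines a cover, where a string of digits denotes a union of groups.

Table 2: The cover. Every vertex has total weight one.

| Sets | Weight of each |
|---|---|
| 012, 034 | $1/2-g-h-r$ |
| 0123, 0234 | $g$ |
| 0124, 0134 | $h$ |
| 01, 04 | $r$ |
| 23 | $1/2-g+r$ |
| 1, 4 | $1/2-h$ |

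Write $y=1-x$. Between groups,
$$y_{01}=y_{04}=\tfrac12+h,\quad y_{02}=y_{03}=\tfrac12+g-r,\quad y_{23}=\tfrac12+g+r,\quad y_{12}=y_{34}=\tfrac12-r,$$
$$y_{13}=y_{24}=g+h,\qquad y_{14}=2h.$$
Call the 2320 vertex pairs on the first line *middle*, and those on the second line *far*.

**Universal rounding.** For a partition $C$, define a signed layer $w^C$. It prefers to join pairs within a group, prefers to separate far pairs, and opposes $C$ on every middle pair. Let $\nu(C)$ count the disagreements of $C$ on pairs that are not middle. Put $\sigma_e=1$ if $C$ joins $e$, and $\sigma_e=-1$ otherwise. In this layer,
$$D(C)=2320+\nu(C),\qquad D(x)=1160+E(C),$$
where
$$E(C)=\sum_{e\text{ middle}}\sigma_e\big(y_e-\tfrac12\big)+\sum_{e\text{ far}}y_e.$$

Summed over the vertex pairs of types $01,04,02,03,23$, the deviations $y_e-\frac12$ equal $2\theta,2\theta,\theta,\theta,\theta$ respectively. All other pairs contribute at most $20r+20(g+h)+2h=0.64\theta$. Hence $E(C)\le7.64\theta$ for every $C$.

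Suppose $\nu(C)=0$. Then the groups are intact and no far pair is joined. Let $j_{ab}$ indicate that groups $a$ and $b$ are joined. We claim that
$$2j_{01}+2j_{04}+j_{02}+j_{03}+j_{23}\le3.$$
If $j_{01}=1$, then $j_{04}=j_{03}=0$ and $j_{02}+j_{23}\le1$. The case $j_{04}=1$ is symmetric, and the remaining case is immediate. Since $\sigma=2j-1$, we get
$$E(C)\le(6-7)\theta+0.64\theta=-0.36\theta.$$

Take $\theta=1/16$. Whether $\nu(C)=0$ or $\nu(C)\ge1$, we obtain
$$D(C)-2D(x)=\nu(C)-2E(C)\ge0.045.$$
Since $D(x)<1161$, the ratio exceeds $2.00003$.

**The worst-layer gap.** For $i=1,\dots,45$, take $10^{6i}$ disjoint copies of the cover with $\theta=10^{-6i}$. Call these copies *level $i$*, and let $M$ be the total number of middle pairs. We build one layer for each partition $C$ of the union. Every layer prefers to separate different copies.

Call a level *spoiled* if $\nu\ge1$ on at least a $1/50$ fraction of its copies. Let $j$ be the highest spoiled level, or $0$ if there is none. On each copy of level at least $j$, use the layer $w^C$ for the restriction of $C$. On lower levels, use the layer defined by the partition into the five groups.

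If $j=0$, then $C$ costs at least $M$. Otherwise it costs at least
$$M-2320\sum_{i<j}10^{6i}+\frac{10^{6j}}{50}\ \ge\ M.$$

The fractional cost is $M/2$ plus the sum of the terms $E$. A level below $j$ contributes at most $-0.36$. A level above $j$ contributes at most $-0.36+8/50=-0.2$. Level $j$ contributes at most $7.64$. So the sum is at most $7.64-44\cdot0.2<-1$.

The cover therefore costs less than $M/2-1$ in every layer, while each partition costs at least $M$ in some layer. □

## 7 CONCLUSION

For probability weights, any number of layers and any monotone norm can be approximated within $4/3+\varepsilon$. A factor below $4/3-10^{-63}$ would improve the best known algorithm for a single layer. Whether the semidefinite step behind that algorithm extends to many layers remains open.

We have not lowered the constant 2.030 for universal rounding itself. Theorem 3 shows that its best value lies in $(2.00003,2.030]$, so the gain here had to come from reading the layers and enumerating the large decisions. That enumeration is costly: the exponent of the running time grows exponentially in a power of $1/\varepsilon$.

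## REFERENCES

F. Abbasi, H.-C. An, J. Byrka, C. Lee, and Y. Shin. Approximating (weighted) chromatic correlation clustering via cluster LP. arXiv:2510.13446v2, 2026.

Anonymous. Universal 2.030-rounding for multilayer correlation clustering with probability weights. Manuscript under review, 2026.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58, 1999.

S. Azizeddin and E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007, 2027.

N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.

A. Bhangale, S. Kopparty, and S. Sachdeva. Simultaneous approximation of constraint satisfaction problems. *ICALP*, 2015.

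N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, and L. Vogl. Understanding the cluster LP for correlation clustering. arXiv:2404.17509v3, 2025.

S. Chawla, K. Makarychev, T. Schramm, and G. Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. *STOC*, 2015.

V. Cohen-Addad, E. Lee, S. Li, and A. Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. *FOCS*, 2023.

D. García-Soriano and A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.

A. Kolla. Spectral algorithms for unique games. *Computational Complexity*, 20, 2011.

M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49, 2002.

A. Miyauchi, F. Adriaens, F. Bonchi, and N. Tatti. Multilayer correlation clustering. *AISTATS*, 2026. arXiv:2404.16676.

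C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 23, 1995.

N. Young. Randomized rounding without solving the linear program. *SODA*, 1995.
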